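# A Short Proof of the Asymptotics of Local Fitting with a Power Basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Einbeck (2001) derived the asymptotic conditional variance and a two-term expansion of the conditional bias for a local least squares fit against the powers of a function $\Phi$. We give a short, self-contained proof under his smoothness and bandwidth assumptions. As there, the sample is i.i.d., and neither the design density nor $\Phi'$ vanishes at the target point. The kernel may be any square integrable density with bounded support. Both bias terms are read off from one exact identity, so that only the limit of the Gram matrix is needed. One sign in the second-order term printed in 2001 has to be reversed, as we confirm by an example.

## 1 Introduction

The conditional bias and variance of local polynomial estimators are treated in Ruppert & Wand (1994), Fan & Gijbels (1996) and Fan, Gijbels, Hu & Huang (1996). Einbeck (2001, Theorem 2) extended these results to a basis formed by the powers of a smooth function. A journal version is Einbeck (2004); all our comments refer to the text of 2001.

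Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of a pair satisfying

$$Y=m(X)+\sigma(X)\varepsilon .$$

Here $X$ has a density $f$, and $\varepsilon$ is independent of $X$ with mean zero and variance one. Near a fixed point $x$, the responses are regressed on $1,\Phi,\ldots,\Phi^p$ with kernel weights of bandwidth $h$.

The bias of this fit is an inverse Gram matrix times a vector of weighted residuals, and most of the work lies in its second term. Einbeck follows the scheme of Fan & Gijbels. He proves a Taylor theorem for the new basis and expands the empirical moments, first to one term and then to two. He then inverts the expansion of the Gram matrix and multiplies the result by the expansion of the residual vector. We know of no other proof of his theorem.

How much of this calculation is needed? Suppose that we subtract the leading bias term *before* taking any limit. The monomial $u^{p+1}$ in the residual then turns into a polynomial which is orthogonal to $1,u,\ldots,u^p$ with respect to the kernel. The leading term of the residual vector therefore vanishes, and the Gram matrix can be replaced by its limit. This removes the two-term expansion of that matrix, its inversion and the multiplication of the two expansions. What remains is to differentiate one integrand once.

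The ingredients are classical. Expansion in powers of a function by inverting that function goes back to Bürmann (see Whittaker & Watson, 1927, §7.3). That a local fit reproduces its own basis is a standard tool (Tsybakov, 2009, Proposition 1.12). Centring the normal equations at the limiting projection is familiar from misspecified regression (White, 1980). Berlinet (1993) uses projections and orthogonal polynomials with respect to a kernel, and Calonico, Cattaneo & Farrell (2018) keep the Gram matrix unexpanded in bias formulas. Our contribution is to combine these ideas into a short proof. Beyond elementary calculus and linear algebra, it uses only the inequalities of Markov and Chebyshev.

Section 2 introduces the estimator and Section 3 states the theorem. In Section 4 we check the corrected sign by a direct calculation. Section 5 discusses kernels with unbounded support. The proofs are in the Appendix.

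## 2 The power basis

**Definition 1.** *The power basis of degree $p$ generated by a differentiable function $\Phi:\mathbb R\to\mathbb R$ is the system $1,\Phi,\ldots,\Phi^p$.*

Write $\phi=\Phi'$. Wherever $\phi\neq0$ and the derivatives exist, put

$$\Psi_{(0)}=m,\qquad \Psi_{(j+1)}=\Psi_{(j)}'/\phi,\qquad \gamma_j=\Psi_{(j)}/j!\,.$$

The extended Taylor theorem of Einbeck (2001, Theorem 1) is the ordinary one in the coordinate $\Phi$.

**Theorem 1 (Taylor expansion).** *Let $m$ and $\Phi$ be $k\ge1$ times differentiable on an interval $I$ on which $\phi$ has no zero. For distinct $x,z\in I$ there is a $\zeta$ strictly between them with*

$$m(z)=\sum_{j=0}^{k-1}\gamma_j(x)(\Phi(z)-\Phi(x))^j+\gamma_k(\zeta)(\Phi(z)-\Phi(x))^k. \tag{1}$$

*Moreover, as $z\to x$,*

$$m(z)=\sum_{j=0}^{k}\gamma_j(x)(\Phi(z)-\Phi(x))^j+o(|z-x|^k). \tag{2}$$

From now on $x$ is fixed and $\gamma_j$ stands for $\gamma_j(x)$. The vector $\gamma=(\gamma_0,\ldots,\gamma_p)^T$ is estimated by weighted least squares,

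$$\hat\gamma=(\mathbf X^T\mathbf W\mathbf X)^{-1}\mathbf X^T\mathbf W\mathbf y,$$

where $\mathbf y=(Y_1,\ldots,Y_n)^T$ and

$$\mathbf X=\big((\Phi(X_i)-\Phi(x))^j\big)_{1\le i\le n,\;0\le j\le p},\qquad \mathbf W=\operatorname{diag}\Big(\tfrac1hK\big(\tfrac{X_i-x}{h}\big)\Big).$$

Bias and variance are taken conditionally on $\mathbb X=(X_1,\ldots,X_n)$.

The kernel $K$ is a probability density with $\int K^2<\infty$ which vanishes outside a compact interval $J$. It need not be symmetric. Bounded support is implicit in Einbeck (2001), where the fit uses the design points in $(x-h,x+h)$. We return to this point in Section 5.

## 3 Asymptotics

Let $\mu_j=\int u^jK(u)\,du$ and $\nu_j=\int u^jK^2(u)\,du$. With indices $0\le j,l\le p$, define the matrices and column vectors

$$\begin{aligned}
\mathbf S&=(\mu_{j+l}), & \mathbf c_p&=(\mu_{p+1+j}),\\
\tilde{\mathbf S}&=(\mu_{j+l+1}), & \tilde{\mathbf c}_p&=(\mu_{p+2+j}),\\
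\bar{\mathbf S}&=((j+l)\mu_{j+l+1}),\qquad & \bar{\mathbf c}_p&=((p+1+j)\mu_{p+2+j}),
\end{aligned}$$

as well as $\mathbf S^*=(\nu_{j+l})$, $\mathbf H=\operatorname{diag}(h^j)$ and $\mathbf P=\operatorname{diag}(\phi^j(x))$. Both $\mathbf S$ and $\mathbf S^*$ are positive definite, since a nonzero polynomial has only finitely many zeros.

**Theorem 2.** *Let $K$ be a square integrable density with bounded support. Let $f$, $\sigma^2$, $m^{(p+1)}$ and $\Phi^{(p+1)}$ be continuous near $x$, with $f(x)>0$ and $\phi(x)\ne0$. If $h\to0$ and $nh\to\infty$, then $\hat\gamma$ is well defined with probability tending to one, and*

$$\operatorname{Var}(\hat\gamma|\mathbb X)=\frac{1}{nhf(x)}\,\mathbf P^{-1}\mathbf H^{-1}\Big(\sigma^2(x)\,\mathbf S^{-1}\mathbf S^*\mathbf S^{-1}+o_P(1)\Big)\mathbf H^{-1}\mathbf P^{-1}, \tag{3}$$

$$\operatorname{bias}(\hat\gamma|\mathbb X)=h^{p+1}\phi^{p+1}(x)\,\mathbf P^{-1}\mathbf H^{-1}\big(\gamma_{p+1}\mathbf S^{-1}\mathbf c_p+b_n\big), \tag{4}$$

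*with $b_n=o_P(1)$. If $f'$, $m^{(p+2)}$ and $\Phi^{(p+2)}$ are also continuous near $x$, then*

$$\begin{aligned}
b_n=h\bigg[&\Big(\gamma_{p+1}\frac{f'(x)}{f(x)}+\gamma_{p+2}\phi(x)\Big)\mathbf S^{-1}\tilde{\mathbf c}_p+\gamma_{p+1}\frac{\phi'(x)}{2\phi(x)}\mathbf S^{-1}\bar{\mathbf c}_p\\
&-\gamma_{p+1}\mathbf S^{-1}\Big(\frac{f'(x)}{f(x)}\tilde{\mathbf S}+\frac{\phi'(x)}{2\phi(x)}\bar{\mathbf S}\Big)\mathbf S^{-1}\mathbf c_p+o_P(1)+O_P\Big(\frac1{\sqrt{nh^3}}\Big)\bigg].
\end{aligned} \tag{5}$$

*The last remainder is $o_P(1)$ when $nh^3\to\infty$.*

**Remark: Comparison with the original statement**

Formula (17) of Einbeck (2001) has a minus sign between the terms in $\tilde{\mathbf S}$ and $\bar{\mathbf S}$, where (5) has a plus sign. The minus sign enters at his equation (38), the matrix inversion which our proof avoids. Section 4 shows that it is incorrect. The vector $\bar{\mathbf c}_p$ is also printed there with one entry too many.

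His variance formula carries a factor $1+o_P(1)$. Since the leading matrix can have zero entries, we have written the error additively. If $\sigma^2(x)>0$, then (3) gives the factor $1+o_P(1)$ for every entry with a nonzero leading term. By positive definiteness, it also gives this factor for the variance of every nonzero linear combination of the $\hat\gamma_j$.

**Remark: Local polynomial fitting**

For $\Phi(z)=z$ we have $\phi=1$, $\phi'=0$ and $\gamma_j=m^{(j)}(x)/j!$. The terms in $\bar{\mathbf S}$ and $\bar{\mathbf c}_p$ drop out, and the local polynomial formulas are recovered. They are a consequence of the proof below and are not used in it.

## 4 Example

Take $p=1$ and $x=0$, and let both $f$ and $K$ be the uniform density on $[-1,1]$. Put

$$\Phi(z)=z+z^2,\qquad m=\Phi^2,$$

and let $h\to0$ with $nh^3\to\infty$. Then $\gamma_2=1$ and all other $\gamma_j$ vanish. We compute the bias of $\hat\gamma_1$ without using Theorem 2.

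Given that a design point lies in the window, $U=X/h$ is uniform on $[-1,1]$, and $\Phi(X)=hT$ with $T=U+hU^2$. The conditional bias of $\hat\gamma_1$ is thus $h$ times the sample regression slope of $T^2$ on $T$. We have

$$ET=\frac h3,\qquad ET^2=\frac13+\frac{h^2}5,\qquad ET^3=\frac{3h}5+\frac{h^3}7.$$

The window contains $nh(1+o_P(1))$ points, so the sample moments differ from these values by $O_P((nh)^{-1/2})=o_P(h)$. Hence

$$\operatorname{bias}(\hat\gamma_1|\mathbb X)=h\,\frac{3h/5-h/9+o_P(h)}{1/3+o_P(1)}=\frac{22}{15}h^2+o_P(h^2).$$

Formulas (4) and (5) give the same coefficient, namely $3\mu_4/\mu_2-\mu_2=9/5-1/3=22/15$. With the sign printed in 2001 one would obtain $9/5+1/3=32/15$.

## 5 Outlook

If $K$ has unbounded support, assumptions near $x$ are no longer sufficient. Take $p=0$, $x=0$, $h=n^{-1/5}$, the Gaussian kernel and $X$ uniform on $[-2,2]$. Let $m(z)=e^{1/(z-1)}$ for $z>1$ and $m(z)=0$ otherwise. With probability tending to one, some $X_i$ lies in $(1,1+n^{-1/2})$. The bias is then at least $n^{-1}\exp(n^{1/2}-2n^{2/5})$, which tends to infinity.

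Under a global moment condition, the same proof covers kernels such as the Gaussian.

**Theorem 3.** *In Theorem 2, bounded support of $K$ may be replaced by the two conditions that $|u|^NK(u)$ is bounded for every $N\ge0$ and that*

$$Z=(1+|m(X)|+\sigma^2(X))(1+|\Phi(X)|)^{2p+1}$$

*has finite mean.*

We do not treat bases which are not power bases, or points at which $\phi$ vanishes.

## Appendix

### A Proof of Theorem 1

Since $\phi$ has no zero, $\Phi$ is strictly monotone on $I$, and its inverse has derivative $1/(\phi\circ\Phi^{-1})$. By induction $\Psi_{(j)}$ is $k-j$ times differentiable. The chain rule gives

$$(\Psi_{(j)}\circ\Phi^{-1})'=\Psi_{(j+1)}\circ\Phi^{-1}\qquad(j<k).$$

Thus $g=m\circ\Phi^{-1}$ satisfies $g^{(j)}\circ\Phi=\Psi_{(j)}$ for $j\le k$. Now (1) and (2) are Taylor's formula for $g$ at $\Phi(x)$, with the remainders of Lagrange and Peano respectively. For (2) we also use $\Phi(z)-\Phi(x)=O(|z-x|)$. ∎

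### B Proof of Theorem 2

Put $U_i=(X_i-x)/h$, $\eta=h\phi(x)$ and $\mathbf D=\mathbf{HP}=\operatorname{diag}(\eta^j)$. Let $v(u)=(1,u,\ldots,u^p)^T$ and

$$t_h(u)=\frac{\Phi(x+hu)-\Phi(x)}{\eta},\qquad v_h(u)=v(t_h(u)),\qquad f_h(u)=\frac{f(x+hu)}{f(x)}.$$

All limits and remainders of functions of $u$ in this proof are uniform on $J$. In particular, $t_h(u)\to u$ and $f_h\to1$.

The only random quantities we need are the averages

$$L_n[F]=\frac1{nhf(x)}\sum_{i=1}^nF(U_i),$$

taken entrywise for vectors and matrices. For scalar $F$, substitution and independence give

$$EL_n[F]=\int Ff_h,\qquad \operatorname{Var}L_n[F]\le\frac1{nhf(x)}\int F^2f_h .$$

Hence, if $G_h\to G$ with $G$ bounded on $J$, Chebyshev's inequality yields

$$L_n[KG_h]=\int KG_hf_h+O_P\big((nh)^{-1/2}\big), \tag{6}$$

$$L_n[K^rG_h]=\int K^rG+o_P(1)\qquad(r=1,2). \tag{7}$$

(If $K$ is unbounded and $r=2$, first replace $K^2$ by $\min(K^2,M)$. For all small $h$, this changes the average and the integral in (7) by at most $C\int(K^2-M)_+$ in absolute mean. This bound tends to zero as $M\to\infty$.)

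**I. Asymptotic conditional variance**

The $i$th row of $\mathbf X$ is $v_h(U_i)^T\mathbf D$. Thus $\mathbf X^T\mathbf W\mathbf X=nf(x)\mathbf D\mathbf A_n\mathbf D$, where by (7)

$$\mathbf A_n=L_n[Kv_hv_h^T]=\mathbf S+o_P(1).$$

So $\mathbf A_n$ is invertible with probability tending to one. We work on this event, where $\mathbf A_n^{-1}=\mathbf S^{-1}+o_P(1)$ and

$$\mathbf D\hat\gamma=\mathbf A_n^{-1}\,\frac1{nhf(x)}\sum_{i=1}^nK(U_i)\,v_h(U_i)\,Y_i. \tag{8}$$

Given $\mathbb X$, the $Y_i$ are independent with variances $\sigma^2(x+hU_i)$. Therefore

$$nhf(x)\operatorname{Var}(\mathbf D\hat\gamma|\mathbb X)=\mathbf A_n^{-1}L_n\big[K^2\sigma^2(x+h\,\cdot)\,v_hv_h^T\big]\mathbf A_n^{-1}.$$

By (7) this tends in probability to $\sigma^2(x)\mathbf S^{-1}\mathbf S^*\mathbf S^{-1}$, which proves (3).

**II. Asymptotic conditional bias**

Let $\theta=\mathbf S^{-1}\mathbf c_p$, and define

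$$q(u)=u^{p+1}-v(u)^T\theta,\qquad Q(u)=v(u)q(u).$$

The polynomial $q$ is orthogonal to $1,u,\ldots,u^p$ with respect to $K$, that is,

$$\int KQ=\mathbf c_p-\mathbf S\theta=0. \tag{9}$$

Define the scaled Taylor remainder $\rho_h$ by the first equality below. The second follows from $t_h^{p+1}=v_h^T\theta+q(t_h)$:

$$\begin{aligned}
m(x+hu)&=\sum_{j=0}^{p+1}\gamma_j(\eta t_h)^j+\eta^{p+1}\rho_h\\
&=v_h^T\big(\mathbf D\gamma+\eta^{p+1}\gamma_{p+1}\theta\big)+\eta^{p+1}\big(\gamma_{p+1}q(t_h)+\rho_h\big).
\end{aligned}$$

Take the conditional mean in (8) and insert this expression for $E(Y_i|\mathbb X)$. Since $L_n[Kv_hv_h^T]=\mathbf A_n$, the vector multiplying $v_h^T$ is returned unchanged. Hence (4) holds *exactly*, with

$$b_n=\mathbf A_n^{-1}L_n[KG_h],\qquad G_h=\gamma_{p+1}Q(t_h)+v_h\rho_h. \tag{10}$$

By (2) with $k=p+1$ we have $\rho_h\to0$, so that $G_h\to\gamma_{p+1}Q$. Now (7) and (9) give $b_n=o_P(1)$.

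Assume the additional smoothness, and put $\lambda=f'(x)/f(x)$ and $\kappa=\phi'(x)/(2\phi(x))$. Taylor's formula for $f$ and $\Phi$, and (2) with $k=p+2$, give

$$f_h=1+h\lambda u+o(h),\qquad t_h=u+h\kappa u^2+o(h),\qquad \rho_h=h\phi(x)\gamma_{p+2}u^{p+2}+o(h).$$

Consequently

$$G_hf_h=\gamma_{p+1}Q+h\Big[\gamma_{p+1}\big(\lambda\,uQ+\kappa\,u^2Q'\big)+\gamma_{p+2}\phi(x)\,u^{p+2}v\Big]+o(h).$$

Integrate this against $K$. The first term vanishes by (9). Since $Q=u^{p+1}v-vv^T\theta$ and $u^2(u^k)'=ku^{k+1}$, the other integrals are

$$\int KuQ=\tilde{\mathbf c}_p-\tilde{\mathbf S}\theta,\qquad \int Ku^2Q'=\bar{\mathbf c}_p-\bar{\mathbf S}\theta,\qquad \int Ku^{p+2}v=\tilde{\mathbf c}_p .$$

By (6) and (10), therefore,

$$b_n=h\mathbf A_n^{-1}\Big[\gamma_{p+1}\lambda(\tilde{\mathbf c}_p-\tilde{\mathbf S}\theta)+\gamma_{p+1}\kappa(\bar{\mathbf c}_p-\bar{\mathbf S}\theta)+\gamma_{p+2}\phi(x)\tilde{\mathbf c}_p+o(1)+O_P\big((nh^3)^{-1/2}\big)\Big].$$

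As $\mathbf A_n^{-1}=\mathbf S^{-1}+o_P(1)$, this is (5). ∎

### C Proof of Theorem 3

Choose $\delta>0$ so that the smoothness assumptions hold, and $\phi\ne0$, on $[x-\delta,x+\delta]$. Split each average in parts I and II of Appendix B at $|u|=\delta/h$.

On the outer part, $K\le C_Nh^N$ for every $N$. For $h\le1$, each factor multiplying $K$ or $K^2$ is bounded at $U_i$ by $Ch^{-2p-1}Z_i$, where $Z_i$ is the value of $Z$ at $X_i$. The outer part thus has absolute mean $O(h^{N-2p-2})$ for every $N$, and is $o_P(h)$.

On the inner part, $f_h$ and $\sigma^2(x+hu)$ are bounded, $|t_h|\le C|u|$ and $|\rho_h|\le C|u|^{p+1}$. Under the additional smoothness we also have

$$|f_h-1|\le Ch|u|,\qquad |t_h-u|\le Chu^2,\qquad |\rho_h|\le Ch|u|^{p+2}.$$

So every function integrated against a power of $K$ is bounded by a fixed polynomial in $|u|$. This includes those in the variance bounds and, in the second-order case, $(G_hf_h-\gamma_{p+1}Q)/h$. Dominated convergence then takes the place of uniform convergence. Finally, (9) gives

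$$\int_{|u|\le\delta/h}KQ=-\int_{|u|>\delta/h}KQ=o(h).$$

The rest of Appendix B is unchanged. ∎
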